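\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\atb}{\mathrm{ATB}}
\newcommand{\atbone}{\ell_1\textup{-}\mathrm{ATB}}
\newcommand{\smooth}{\textup{\textsc{smCal}}}
\newcommand{\distcal}{\underline{\textup{\textsc{distCal}}}}
\newcommand{\Score}{\mathsf{Score}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Perfectly Truthful Leaderboards\\ for Calibration and Other Proper Metrics}
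\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration errors are used to decide which predictors pass a test and which come out ahead in a comparison. \citet{HHW} gave a calibration measure whose \emph{expected value} is minimized by reporting the true probabilities. This guarantee does not survive thresholding or ranking: under their measure, an uninformative predictor can beat any number of truthful rivals half of the time.

We construct perfectly truthful \emph{leaderboards} in the batch setting. From one sample of $T$ independent states, the leaderboard gives each of $n$ predictors a score and sorts them by score. Whatever its rivals report, a predictor minimizes the expectation of every nondecreasing function of its score and rank by telling the truth. With probability $1-\delta$, every score is within $O(\sqrt{\log(nT/\delta)/T})$ of the predictor's distance to calibration. For constant $\delta$ and $n\ge T^{\Omega(1)}$, this rate is optimal even without incentive constraints.

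We also determine which metrics can be used in this way. A uniformly continuous error metric has perfectly truthful leaderboards of vanishing error if and only if it is \emph{proper}, meaning that the truth minimizes it at the population level. For calibration measures and bounded proper losses, our leaderboards can be sampled exactly in expected polynomial time.
\end{abstract}

\section{Introduction}

A predictor is \emph{calibrated} if the events to which it assigns probability $v$ occur a $v$ fraction of the time. Calibration measures report how badly this fails on a sample. Once such a measure is used for evaluation, it becomes an objective, and it matters which predictions optimize it.

\citet{HQYZ} call a measure \emph{truthful} if the true probabilities minimize its expected value. They observed that the standard measures are not. \citet{HHW} found a perfectly truthful one, the averaged two-bin calibration error, for the batch setting. In that setting a predictor reports $r\in[0,1]^T$, and the states $y_1,\dots,y_T\in\{0,1\}$ are independent with means $p\in[0,1]^T$, written $y\sim p$. The measure is
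\[
\atb(r,y)=\frac1{T^2}\,\E_{q\sim\mathrm{Unif}[0,1]}\Bigg[\Big(\sum_{t:r_t<q}(r_t-y_t)\Big)^2+\Big(\sum_{t:r_t\ge q}(r_t-y_t)\Big)^2\Bigg].
\]

Few predictors are paid in proportion to their error. A model is deployed if its error clears a threshold, and it is selected if its error is lower than that of the other models on the same test set. This paper makes these uses of a calibration error perfectly truthful.

\subsection{Non-truthfulness of Thresholding and Ranking}

ATB was designed to remove the advantage of ignoring all information and reporting the base rate. That advantage returns when ATB is thresholded or ranked.

\begin{example}\label{ex:atb}
Let half of the $p_t$ equal $1/4$ and half equal $3/4$. Let $D_1,D_2$ be the sums of $p_t-y_t$ over the two halves, and let $\bar r$ be the constant report $1/2$. Then
\[
T^2\,\atb(p,y)=\tfrac34(D_1+D_2)^2+\tfrac14(D_1-D_2)^2,\qquad T^2\,\atb(\bar r,y)=(D_1+D_2)^2 .
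\]
After multiplication by $16T/3$, the two errors converge jointly to $\frac34Z_1^2+\frac14Z_2^2$ and $Z_1^2$, where $Z_1,Z_2$ are independent standard Gaussians. The means agree. However:
\begin{itemize}
\item The base rate passes a small threshold $\beta$ with limiting probability $\Theta(\sqrt\beta)$. The truth passes with limiting probability $\Theta(\beta)$.
\item If $n$ predictors all report $p$, one of them finishes first with probability at most $1/n$. By switching to $\bar r$, it wins outright with limiting probability $\Pr[|Z_1|<|Z_2|]=1/2$.
\end{itemize}
\end{example}

The two failures have different causes. In the first, the predictor changes the shape of its error distribution. In the second, it also changes the correlation between its error and the errors of its rivals. Neither failure fades as $T$ grows.

\subsection{Our Goal: Perfectly Truthful Leaderboards}

A \emph{leaderboard} takes $n$ reports and the realized states, and publishes a table sorted by score. We ask that truth-telling be optimal for every predictor that prefers lower scores and better ranks, however it trades them off. This covers every attitude to risk, every pass/fail threshold and every schedule of prizes that favors better ranks. It also covers mixed goals such as ``finish in the top three with error below $0.01$''. We ask in addition that the scores be accurate estimates of a chosen error metric.

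Sorting the empirical errors is accurate to $O(\sqrt{\log(2n)/T})$, but it is not truthful. Giving each predictor a private share of the sample removes the correlations, but multiplies the sample size by $n$. We show that perfect truthfulness is possible at almost the accuracy of plain sorting.

\subsection{A Roadmap of Our Contributions}

Write $F(r,p)$ for the population value of an error metric $F$ when the report is $r$ and the true probabilities are $p$. We call $F$ \emph{proper} if $F(p,p)\le F(r,p)$ always holds. This condition involves no sampling and is much weaker than truthfulness. Every calibration measure satisfies it, because $F(p,p)=0$.

\paragraph{Perfectly Truthful Leaderboards.} Our main result needs only propriety and a Lipschitz condition.

\begin{theorem}[Informal, Theorem~\ref{thm:main}]
Every proper Lipschitz error metric has a perfectly and strictly truthful leaderboard whose $n$ scores are all accurate to $O(\sqrt{\log(nT/\delta)/T})$ with probability $1-\delta$.
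\end{theorem}

The theorem applies to the lower distance to calibration $\distcal$ \citep{BGHN}, the smooth calibration error $\smooth$ \citep{KF}, ATB, binned ECE and all bounded proper losses. It also applies to weighted sums and maxima of these. For a calibration measure, a proper loss, or a sum of the two, the leaderboard runs in expected polynomial time (Theorem~\ref{thm:compute}).

\paragraph{A Calibration Measure That Is Truthful at Every Threshold.} The case $n=1$ is a randomized estimate of $\distcal$ under which the truth first-order stochastically dominates every other report. Every nondecreasing function of this estimate is a perfectly truthful error. In particular, all of the calibration tests obtained by thresholding it are truthful.

\paragraph{Characterization and Optimality.} Among uniformly continuous metrics, the proper ones are exactly those with truthful leaderboards of vanishing error (Theorem~\ref{thm:char}). Propriety is needed even to order two predictors who care only about winning. We also show that ranking $n$ predictors by calibration incurs error $\Omega(\sqrt{\log n/T})$ with no incentive constraint at all (Theorem~\ref{thm:lower}). For constant $\delta$, truthfulness therefore costs a constant factor when $n\ge T^{\Omega(1)}$. For smaller $n$, a factor of at most $O(\sqrt{\log T})$ remains between the bounds.

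\subsection{Technical Overview}

\subsubsection{Decoupling Ranks with a Floor}

Suppose we have a score that is truthful at every threshold. Compute it for each predictor $i$ on two disjoint parts of the sample, obtaining $A_i$ and $B_i$. Predictor $i$ would have the right incentives if its rank were a nondecreasing function of $B_i$ that otherwise depended only on its rivals' scores $A_j$. The difficulty is that $n$ ranks of this form need not be a permutation.

We use the fact that a truthful predictor expects to be essentially the best. Its rank needs the decoupled form only in that case, and may be worse otherwise. Shift the $B_i$ slightly so that $B_i\ge A_i$, and publish
\[
s_i=\max\{A_i,\phi_i\},\qquad \phi_i=\text{small margin}+\min\{B_i,A_{i+1},\dots,A_n\},
\]
breaking ties toward smaller indices. The floors $\phi_i$ are nondecreasing in $i$. A nearly best predictor sits on its floor. It therefore beats everyone after it, and it loses to $j<i$ exactly when $A_j\le\phi_i$. Its own $A_i$ and its rivals' $B_j$ have dropped out of its outcome.

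\subsubsection{Truthful Rounding}

To build the score, we round the empirical error to a grid. For any single threshold, the revelation principle gives an exactly truthful test: evaluate the report that the predictor would most like to have submitted. Such a test can be inaccurate when the predictor's belief is wrong, and the tests for different thresholds need not be nested. We therefore use the test only to choose between two adjacent grid points. This keeps the score accurate. It also almost preserves truthfulness, because at most one threshold is in doubt under any given belief.

\subsubsection{Removing the Remaining Incentives}

Both constructions deviate from an exactly truthful reference with small probability. Adding a small squared-loss penalty does not fix this, since a lie can gain at first order while the penalty is of second order. We cancel the constant and linear terms of the deviation, after which a small penalty suffices.

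In a leaderboard, correcting one predictor's rank must move another predictor. We let a single predictor absorb all of these moves. It is scored on a separate part of the sample, which protects its incentives.

\subsection{Truthfulness and Independence}

Our model of beliefs is that of \citet{HHW} and \citet{FGTW}. Each predictor has its own product belief about the states, and truthfulness is required against all fixed reports of its rivals. We do not treat predictors who would revise their beliefs on seeing those reports, or who care about the identities of the rivals they beat.

Independence cannot simply be dropped. Suppose that all states are $0$ with probability $3/4$, and all are $1$ otherwise. Reporting the true marginal $1/4$ gives distance to calibration at least $1/4$ on both outcomes. Reporting $0$ gives distance $0$ with probability $3/4$. Any sufficiently accurate score then rewards the lie at threshold $1/8$.

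\subsection{Related Work}

\paragraph{Truthful Calibration Errors.} \citet{HQYZ} and \citet{QZ} study approximate truthfulness for sequential prediction. \citet{HHW} obtain perfect truthfulness in the batch setting. \citet{LWHH} extend it to several classes and compare predictors by their expected errors. \citet{GHHUW} rule out perfect truthfulness for sequential prediction. They obtain near-truthfulness by subtracting a sampling threshold and adding a small squared loss, a device that we also use. All of these guarantees concern the expected error of one predictor.

\paragraph{Forecasting Competitions.} \citet{LW} show that competition distorts reports made under proper scoring rules. The closest earlier work on rankings is the event-lottery mechanism of \citet{WFVPK}. It truthfully selects or ranks forecasters by a bounded proper loss. Its incentive guarantee is stronger than ours in allowing rivals' reports to be correlated with the states. It awards points event by event, so it does not apply to calibration measures. \citet{FGTW} show that it needs $\Omega(n\log n)$ events even to fill first place, and they reach $O(\eps^{-2}\log n)$ events with approximate truthfulness. In their model, Theorem~\ref{thm:main} fills all $n$ places with exact truthfulness from $O(\eps^{-2}\log(n/(\eps\delta)))$ events.

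\paragraph{Tools.} Lotteries are a classical way to neutralize risk attitudes in elicitation \citep{HO}. Truthfulness in the sense of stochastic dominance has been studied for peer prediction by \citet{ZXPS}. Our linear correction is a H\'ajek projection \citep{Hajek}. Mixing a nearly truthful mechanism with a strictly truthful one appears in \citet{NST}, and letting one agent absorb an imbalance appears in \citet{Faltings}. We follow \citet{DHKN} in using Bernoulli factories to implement exact incentives efficiently.

\subsection{Paper Organization}

Section~\ref{sec:prelim} gives the definitions and the formal main theorem. Section~\ref{sec:correct} proves the correction lemma. Section~\ref{sec:score} constructs the score, and Section~\ref{sec:board} constructs the leaderboard. Section~\ref{sec:opt} proves the characterization and the lower bound. Appendix~\ref{app} contains routine estimates.

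\section{Preliminaries}\label{sec:prelim}

We write $r_S$ for the restriction of a vector $r$ to an index set $S$. For a function $g$ of the states, $\bar g(p):=\E_{y\sim p}[g(y)]$ is its multilinear extension. Likewise, $\bar g(r,p):=\E_{y\sim p}[g(r,y)]$.

\subsection{Error Metrics}

An \emph{error metric} $F$ assigns a value in $[0,1]$ to each finitely supported distribution $J$ of pairs $(v,y)\in[0,1]\times\{0,1\}$. For $r,p\in[0,1]^M$, let $J_{r,p}$ be the law of $(r_t,y)$, where $t$ is uniform in $[M]$ and $y\sim\mathrm{Ber}(p_t)$. We set $F(r,p):=F(J_{r,p})$. Thus $F(r,y)$ is the empirical error and $F(r,p)$ is the population error.

A distribution is calibrated if $\E[y\mid v]=v$. By a \emph{calibration measure} we mean any error metric that vanishes on calibrated distributions. We measure closeness of distributions by
\[
d(J,J'):=\max_{b\in\{0,1\}}\ \sup_{q}\ \big|J(v\le q,\,y=b)-J'(v\le q,\,y=b)\big| .
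\]

\begin{definition}[Stability and propriety]
An error metric $F$ is \emph{stable} if $|F(J)-F(J')|\le d(J,J')$ for all $J,J'$. Its \emph{gap} is
\[
\kappa(F):=\sup_{M}\ \sup_{r,p\in[0,1]^M}\big(F(p,p)-F(r,p)\big)\ \ge 0 .
\]
It is \emph{proper} if $\kappa(F)=0$.
\end{definition}

The next two statements are proved in Appendix~\ref{app}, where we also recall the definitions of the standard measures.

\begin{proposition}\label{prop:examples}
The measures $\distcal$, $\smooth$, $\atb$ and $\atbone$ are proper, as is the expectation of any proper loss with values in $[0,1]$. Each is stable after division by an absolute constant. Binned ECE with $k$ fixed intervals is proper, and is stable after division by $O(k)$.
\end{proposition}

\begin{lemma}\label{lem:basic}
Let $F$ be stable, let $r,p\in[0,1]^M$, and define $H(p):=\inf_{r'}F(r',p)$.
\begin{enumerate}
\item[(a)] If $\|r-p\|_1\le3$, then $F(r,r)$ and $F(r,p)$ are both at most $H(p)+\kappa(F)+6/M$.
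\item[(b)] Let $S$ be a uniform $k$-element subset of $[M]$, where $1\le k\le M$, and independently let $y\sim p$. Then $\Pr[|F(r_S,y_S)-F(r,p)|>u]\le 8Me^{-ku^2/2}$ for every $u>0$.
\end{enumerate}
\end{lemma}

\subsection{Leaderboards and Truthfulness}

Fix a finite set $G\subset\R$ of possible scores. A \emph{table} consists of scores $s\in G^n$ and a permutation $\pi$ of $[n]$ such that $\pi_i<\pi_j$ implies $s_i\le s_j$. Here $\pi_i$ is the rank of predictor $i$, and rank $1$ is best. A \emph{leaderboard} is a randomized map from reports $r^1,\dots,r^n\in[0,1]^T$ and states $y\in\{0,1\}^T$ to tables.

\begin{definition}[Truthfulness]\label{def:truthful}
A leaderboard is \emph{truthful} if the following holds for every predictor $i$, belief $p\in[0,1]^T$, reports $(r^j)_{j\ne i}$, and cost function $c:G\times[n]\to\R$ that is nondecreasing in both arguments:
\[
\E_{y\sim p}[c(s_i,\pi_i)]\quad\text{is minimized at }r^i=p .
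\]
The expectation includes the leaderboard's randomness. The leaderboard is \emph{strictly truthful} if $p$ is the only minimizer whenever $c$ is not constant.
\end{definition}

\begin{definition}[Accuracy]
A leaderboard is \emph{$(\eps,\delta)$-accurate} for $F$ if, for all reports and all $\theta\in[0,1]^T$,
\[
\Pr_{y\sim\theta}\big[\,|s_i-F(r^i,\theta)|\le\eps\text{ for every }i\,\big]\ge1-\delta .
\]
\end{definition}

The ground truth $\theta$ need not be anyone's belief. Taking $\theta\in\{0,1\}^T$ shows that the scores also track the empirical errors on every fixed sample. On the event in the definition, no predictor is placed ahead of one whose error is smaller by more than $2\eps$.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $F$ be stable, let $n,T\ge1$ and $\delta\in(0,1/2)$, and suppose that
\[
C\left(\kappa(F)+\sqrt{\frac{\ln(nT/\delta)}{T}}\right)\le\eps\le1 .
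\]
Then there is a strictly truthful leaderboard that is $(\eps,\delta)$-accurate for $F$.
\end{theorem}

For an $L$-Lipschitz metric with $L>1$, apply the theorem to $F/L$ and multiply the scores by $L$.

\paragraph{Parameters.} In Sections~\ref{sec:score} and~\ref{sec:board} we fix $F,n,T,\eps,\delta$ as in the theorem and put
\[
m=\lfloor T/3\rfloor,\quad N=\lceil 11/\eps\rceil,\quad \gamma=1/N,\quad W=100nT/\delta,\quad \xi=8Te^{-m\gamma^2/512}.
\]
Since $\eps/12\le\gamma\le\eps/11$, a sufficiently large $C$ ensures that
\begin{equation}\label{eq:params}
N\le T,\qquad \kappa(F)+6/m\le\gamma/16,\qquad \xi\le W^{-12}.
\end{equation}
When $k=m$ and $M\le T$, Lemma~\ref{lem:basic}(b) bounds the probability of a deviation larger than $\gamma/16$ by $\xi$. We have not optimized constants.

\section{From Nearly Truthful to Perfectly Truthful}\label{sec:correct}

Let $\cO$ be a finite chain, or a product of two finite chains with the coordinatewise order. Its elements are the possible outcomes for one predictor, and smaller is better. Let $\cE$ be the set of \emph{edges} $e=(e^-,e^+)$, where $e^+$ is one step above $e^-$ in one coordinate.

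A \emph{down-set} is a set $D\subseteq\cO$ that is closed under decreasing. Its boundary is $\partial D=\{e:e^-\in D,\ e^+\notin D\}$. We call $D$ \emph{nontrivial} if $D\ne\emptyset,\cO$, and in that case $\partial D\ne\emptyset$. A nonconstant nondecreasing function on $\cO$ is a constant minus a positive combination of indicators of nontrivial down-sets, namely its sublevel sets. To prove strict truthfulness, it therefore suffices to show that the truth uniquely maximizes the probability of each nontrivial down-set.

A \emph{rule} is a randomized map $X$ from $(r,y)\in[0,1]^M\times\{0,1\}^M$ to $\cO$. We write $w_D(r,y)=\Pr[X(r,y)\in D]$.

\begin{definition}[Near truthfulness]\label{def:near}
A rule is \emph{$\zeta$-nearly truthful} if there are signed measures $\mu^*_{r,y}$ on $\cO$ of total mass one, called the \emph{reference}, such that $a_D(r,y):=\mu^*_{r,y}(D)$ satisfies the following for all down-sets $D$ and all $r,p$:
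\begin{enumerate}
\item[(N1)] $\bar a_D(r,p)\le\bar a_D(p,p)$;
\item[(N2)] $\bar w_D(r,p)\le\bar a_D(p,p)+\zeta$;
\item[(N3)] $|\bar w_D(r,p)-\bar a_D(r,p)|\le\zeta$ whenever $\|r-p\|_1\le3$.
\end{enumerate}
\end{definition}

We will repair such a rule by occasionally ignoring it, drawing a random edge $e$, and returning $e^-$ with probability $b_e$ and $e^+$ otherwise. The next lemma supplies the probabilities $b_e$. Let $\Br(r,y)=\frac1M\sum_t(r_t-y_t)^2$.

\begin{lemma}[Correction]\label{lem:correct}
Let $X$ be $\zeta$-nearly truthful, and let $K>0$ satisfy $48M^2|\cO|K\zeta\le1$. There are functions $f_e(r,y)$ with $|f_e|\le6M|\cO|\zeta$ such that
\[
b_e(r,y):=\tfrac12-\tfrac14\Br(r,y)+Kf_e(r,y)\in[1/8,5/8],
\]
and, for every nontrivial down-set $D$ and every $p$, the function
\begin{equation}\label{eq:corrected}
r\longmapsto K\,\bar w_D(r,p)+\sum_{e\in\partial D}\bar b_e(r,p)
\end{equation}
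has the unique maximizer $r=p$.
\end{lemma}

\begin{proof}
For $Q\subseteq\cO$ and a report $r$, define a multilinear function and its linearization at $r$:
\[
g_{Q,r}(q):=\E_{y\sim q}\big[\mu^*_{r,y}(Q)-\Pr[X(r,y)\in Q]\big],\qquad
\nu_{r,q}(Q):=g_{Q,r}(r)+\nabla g_{Q,r}(r)\cdot(q-r).
\]
Then $\nu_{r,q}$ is a signed measure of total mass zero, and $\E_{y\sim p}[\nu_{r,y}]=\nu_{r,p}$.

Fix a down-set $D$ and write $g=g_{D,r}$. By (N3), $|g(q)|\le\zeta$ when $\|q-r\|_1\le3$. Multilinearity gives $\partial_tg(q)=g(q_{-t},1)-g(q_{-t},0)$ and $\partial_t^2g=0$. Hence
\begin{equation}\label{eq:derivs}
|\partial_tg(r)|\le2\zeta,\qquad |\partial_s\partial_tg(q)|\le4\zeta\quad\text{when }\|q-r\|_1\le1 .
\end{equation}
Define $U_D(r,p):=\bar w_D(r,p)+\nu_{r,p}(D)$, so that $U_D(p,p)=\bar a_D(p,p)$. We claim that
\begin{equation}\label{eq:second-order}
U_D(r,p)\le U_D(p,p)+4\zeta\|r-p\|_1^2 .
\end{equation}
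If $\|r-p\|_1\le1$, Taylor's theorem and \eqref{eq:derivs} give $\nu_{r,p}(D)\le g(p)+2\zeta\|r-p\|_1^2$. Since $\bar w_D(r,p)+g(p)=\bar a_D(r,p)$, the claim follows from (N1). If $\|r-p\|_1>1$, then $\nu_{r,p}(D)\le\zeta+2\zeta\|r-p\|_1$, and the claim follows from (N2).

Next we express $\nu_{r,y}$ as a flow. Fix a spanning tree of the graph $(\cO,\cE)$. For a tree edge $e$, let $Q_e$ be the component containing $e^-$ after $e$ is deleted from the tree, and set $f_e(r,y):=\nu_{r,y}(Q_e)$. Set $f_e:=0$ for all other edges. The differences of point masses $\mathbf 1_{e^-}-\mathbf 1_{e^+}$ over tree edges form a basis of the measures of total mass zero. Evaluating a measure on $Q_e$ extracts the coefficient of $e$. Therefore
\[
\nu_{r,y}=\sum_ef_e(r,y)(\mathbf 1_{e^-}-\mathbf 1_{e^+}),\qquad\text{and so}\qquad \nu_{r,y}(D)=\sum_{e\in\partial D}f_e(r,y).
\]
By \eqref{eq:derivs}, $|\nu_{r,y}(D)|\le3M\zeta$ for every down-set $D$. Every singleton is the difference of two nested down-sets, so $|f_e|\le6M|\cO|\zeta$. Thus $K|f_e|\le1/8$, which gives the stated range of $b_e$.

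Finally, $\E_{y\sim p}[\Br(r,y)]$ equals $\|r-p\|_2^2/M$ plus a term independent of $r$. Up to a term independent of $r$, the function \eqref{eq:corrected} is therefore
\[
KU_D(r,p)-\frac{|\partial D|}{4M}\|r-p\|_2^2 .
\]
By \eqref{eq:second-order} and $\|r-p\|_1^2\le M\|r-p\|_2^2$, its value at $r$ minus its value at $p$ is at most
\[
\Big(4K\zeta M-\frac1{4M}\Big)\|r-p\|_2^2\le-\frac{\|r-p\|_2^2}{6M}.\qedhere
\]
\end{proof}

We will apply the lemma with $M\le T$ and $|\cO|\le W$. In that range,
\begin{equation}\label{eq:suffices}
K\zeta\le W^{-3}\quad\text{implies both the hypothesis of Lemma~\ref{lem:correct} and }K|f_e|\le1/W .
\end{equation}

\section{A Score That Is Truthful at Every Threshold}\label{sec:score}

In this section, reports and states have length $m$. Let $G_0=\{0,\gamma,\dots,1+\gamma\}$. A \emph{threshold} is an element of $\{0,\gamma,\dots,1\}$.

\begin{theorem}\label{thm:score}
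There is a randomized map $\Score(r,y)\in G_0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $r,y$, we have $|\Score(r,y)-F(r,y)|\le3\gamma/2$ with probability at least $1-W^{-6}$.
\item[(b)] For every $p$ and every threshold $\tau$, the probability $\Pr_{y\sim p}[\Score(r,y)\le\tau]$ is uniquely maximized at $r=p$.
\end{enumerate}
\end{theorem}

The construction uses one test for each threshold. The number $a_\tau(r,y)$ below is the probability of passing the test.

\begin{lemma}[Truthful tests]\label{lem:tests}
For each threshold $\tau$ there is a function $a_\tau(r,y)\in[0,1]$ such that, for all $r,p$:
\begin{enumerate}
\item[(T1)] $\bar a_\tau(r,p)\le\bar a_\tau(p,p)$;
\item[(T2)] if $H(p)\ge\tau+\gamma/4$, then $\bar a_\tau(r,p)\le2\xi$;
\item[(T3)] if $H(p)\le\tau-\gamma/4$ and $\|r-p\|_1\le3$, then $\bar a_\tau(r,p)\ge1-350\xi$.
\end{enumerate}
\end{lemma}

We deduce the theorem first and then construct the tests.

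\begin{proof}[Proof of Theorem~\ref{thm:score}]
Define a rule $X$ as follows. Find the threshold $\tau$ with $F(r,y)\in[\tau-\gamma/2,\tau+\gamma/2)$. Return $\tau$ with probability $a_\tau(r,y)$, and return $\tau+\gamma$ otherwise. Then $|X-F(r,y)|\le3\gamma/2$ always. For every threshold $\tau$,
\[
w_\tau(r,y):=\Pr[X\le\tau]=
\begin{cases}
1,&F(r,y)<\tau-\gamma/2,\\
a_\tau(r,y),&\tau-\gamma/2\le F(r,y)<\tau+\gamma/2,\\
0,&F(r,y)\ge\tau+\gamma/2 .
\end{cases}
\]
We show that $X$ is $\zeta$-nearly truthful on $\cO=G_0$ with $\zeta=350\xi$. The reference is the signed measure of total mass one that gives mass $a_\tau(r,y)$ to $\{0,\dots,\tau\}$ for each threshold $\tau$. Condition (N1) is (T1).

For (N2) and one side of (N3), consider two cases. If $H(p)\le\tau-\gamma/4$, then (T3) gives $\bar a_\tau(p,p)\ge1-\zeta$, and it gives $\bar a_\tau(r,p)\ge1-\zeta$ when $\|r-p\|_1\le3$. If $H(p)>\tau-\gamma/4$, then every $r$ has $F(r,p)>\tau-\gamma/4$, so
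\[
\bar w_\tau(r,p)-\bar a_\tau(r,p)\le\Pr_{y\sim p}[F(r,y)<\tau-\gamma/2]\le\xi .
\]
Together with (T1), this shows in both cases that (N2) holds, and that $\bar w_\tau(r,p)-\bar a_\tau(r,p)\le\zeta$ when $\|r-p\|_1\le3$.

For the other side of (N3), let $\|r-p\|_1\le3$. If $H(p)\ge\tau+\gamma/4$, then $\bar a_\tau(r,p)\le2\xi$ by (T2). Otherwise, Lemma~\ref{lem:basic}(a) and \eqref{eq:params} give $F(r,p)<\tau+5\gamma/16$, so
\[
\bar a_\tau(r,p)-\bar w_\tau(r,p)\le\Pr_{y\sim p}[F(r,y)\ge\tau+\gamma/2]\le\xi .
\]

Now put $\lambda_0=W^{-6}$ and $K=(1-\lambda_0)|\cE|/\lambda_0\le W^7$. Since $\zeta\le W^{-10}$, Lemma~\ref{lem:correct} applies by \eqref{eq:suffices}. With probability $1-\lambda_0$, let $\Score$ return $X$. Otherwise, let it draw a uniform edge $e$ and return $e^-$ with probability $b_e(r,y)$ and $e^+$ with the remaining probability.

Part (a) is immediate. For $D=\{0,\dots,\tau\}$, the probability in part (b) is a constant plus $\lambda_0/|\cE|$ times the function \eqref{eq:corrected}. This proves (b).
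\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $\sigma(x)=1/(1+\exp(-x))$. Let $\mathcal A_\tau$ be the closure, in the finite-dimensional space of functions on $\{0,1\}^m$, of
\[
\big\{\,y\mapsto\sigma\big(m(\tau-F(r',y))\big)\ :\ r'\in[0,1]^m\,\big\}.
\]
This set is compact. Let $a_\tau(r,\cdot)$ be the lexicographically first $g\in\mathcal A_\tau$ that maximizes $\bar g(r)$. Every report is assigned a member of $\mathcal A_\tau$, and the report $p$ is assigned the best member for the belief $p$. This proves (T1).

Suppose that $H(p)\ge\tau+\gamma/4$. For every $r'$, we have $F(r',y)\ge\tau+\gamma/8$ with probability at least $1-\xi$ under $y\sim p$. Also $\sigma(-m\gamma/8)\le\exp(-m\gamma/8)\le\xi$. Hence $\bar g(p)\le2\xi$ for every $g\in\mathcal A_\tau$, which proves (T2).

Under the hypotheses of (T3), Lemma~\ref{lem:basic}(a) gives $F(r,r)\le\tau-3\gamma/16$. So $F(r,y)\le\tau-\gamma/8$ with probability at least $1-\xi$ under $y\sim r$. The choice $r'=r$ then shows that $h:=1-a_\tau(r,\cdot)$ satisfies $\bar h(r)\le2\xi$.

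It remains to pass from $y\sim r$ to $y\sim p$. Changing one state changes $mF(r',y)$ by at most $1$, and $\ln(1-\sigma)$ is $1$-Lipschitz. Hence $h(y)\le\mathrm e\cdot h(y')$ whenever $y,y'$ differ in one coordinate, and this property is preserved under closure. It follows that $|\partial_t\bar h|\le(\mathrm e-1)\bar h$ on $[0,1]^m$. Changing one coordinate at a time gives
\[
\bar h(p)\le\exp\big((\mathrm e-1)\|r-p\|_1\big)\,\bar h(r)\le175\cdot2\xi .\qedhere
\]
\end{proof}

\section{The Leaderboard}\label{sec:board}

We now prove Theorem~\ref{thm:main}. Let $G=\{0,\gamma,\dots,1+10\gamma\}$ and $\cO=G\times[n]$, with edge set $\cE$. By \eqref{eq:params}, both $|\cO|$ and $|\cE|$ are at most $24nT\le W$.

\subsection{The Base Table}

Draw uniformly random disjoint sets $S_0,S_1,S_2\subseteq[T]$ of size $m$, and let $S=S_1\cup S_2$. Using independent internal randomness in each call, compute
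\[
A_1=\Score(r^1_{S_0},y_{S_0}),
\]
and, for $i\ge2$,
\[
A_i=\Score(r^i_{S_1},y_{S_1}),\qquad B_i=\Score(r^i_{S_2},y_{S_2})+4\gamma .
\]

\begin{definition}[Base table]
Set $s_1=A_1$. For $i\ge2$, set
\[
\phi_i=5\gamma+\min\big\{\max(A_i,B_i),\,A_{i+1},\dots,A_n\big\},\qquad s_i=\max\{A_i,\phi_i\}.
\]
Rank the predictors by increasing $s_i$, breaking ties in favor of the smaller index.
\end{definition}

For $i\ge2$, we compare the outcome $X_i=(s_i,\pi_i)$ in this table with the \emph{decoupled outcome} $X_i^*=(s_i^*,\pi_i^*)\in\cO$, where
\[
s_i^*=5\gamma+\min\{B_i,A_{i+1},\dots,A_n\},\qquad \pi_i^*=1+\big|\{j<i:A_j\le s_i^*\}\big| .
\]
The decoupled outcome depends only on $B_i$ and $(A_j)_{j\ne i}$, and it is nondecreasing in $B_i$.

\begin{lemma}[Decoupling]\label{lem:decouple}
For $i\ge2$, we always have $X_i\ge X_i^*$ in both coordinates. Equality holds if $A_i\le B_i$ and $A_i\le A_k+5\gamma$ for all $k>i$.
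\end{lemma}

\begin{proof}
The floors are nondecreasing, because for $2\le j<k$ we have
\[
\phi_j\le5\gamma+\min\{A_k,\dots,A_n\}\le\phi_k .
\]
Clearly $s_i\ge\phi_i\ge s_i^*$. A predictor $j<i$ is ahead of $i$ exactly when $s_j\le s_i$. This is equivalent to $A_j\le s_i$, since either $j=1$ or $\phi_j\le\phi_i\le s_i$. Hence
\begin{equation}\label{eq:rank}
\pi_i=1+|\{j<i:A_j\le s_i\}|+|\{k>i:s_k<s_i\}|\ \ge\ \pi_i^* .
\end{equation}
Under the stated conditions, $\phi_i=s_i^*\ge A_i$, so $s_i=\phi_i=s_i^*$. Every $k>i$ then has $s_k\ge\phi_k\ge\phi_i=s_i$. Thus \eqref{eq:rank} holds with equality.
\end{proof}

Fix $i\ge2$, the set $S$, a value of $A_1$ in $G_0$, and the reports $r^j$ for $j\notin\{1,i\}$. We may then regard $X_i$ as a rule of length $M=2m$ with input $(r^i_S,y_S)$. Its internal randomness consists of the uniform split of $S$ into $S_1,S_2$ and the calls to $\Score$.

\begin{lemma}\label{lem:near}
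This rule is $W^{-5}$-nearly truthful, with the law of $X_i^*$ as its reference.
\end{lemma}

\begin{proof}
In this proof all vectors are restricted to $S$. Let $y\sim p$, and condition on the split and on $(A_j)_{j\ne i}$. The law of these variables does not depend on $r^i$. Given them, we still have $y_{S_2}\sim p_{S_2}$. For a down-set $D$, the event $X_i^*\in D$ is then impossible, certain, or of the form $B_i-4\gamma\le\tau$ for a threshold $\tau$. Theorem~\ref{thm:score}(b) gives (N1). Condition (N2) follows from (N1) and $X_i\ge X_i^*$.

For (N3), let $\|r^i-p\|_1\le3$ and write $F_k=F(r^k,p)$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:params}, $F_i\le F_k+\gamma/16$ for every $k\ge2$. By Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:score}(a), except with probability $2n(\xi+W^{-6})\le W^{-5}$, we have
\[
|A_k-F_k|\le2\gamma\quad\text{for all }k\ge2,\qquad\text{and}\qquad|B_i-4\gamma-F_i|\le2\gamma .
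\]
On this event $A_i\le F_i+2\gamma\le B_i$, and $A_i\le A_k+5\gamma$ for all $k>i$. So $X_i=X_i^*$ by Lemma~\ref{lem:decouple}.
\end{proof}

\subsection{Correcting All Predictors at Once}

Put $\lambda=\delta/2$ and $K=(1-\lambda)n|\cE|/\lambda\le W^2$. By Lemma~\ref{lem:near} and \eqref{eq:suffices}, Lemma~\ref{lem:correct} gives probabilities
\begin{equation}\label{eq:coins}
b^i_e=\tfrac12-\tfrac14\Br(r^i_S,y_S)+Kf^i_e,\qquad K|f^i_e|\le1/W\qquad(i\ge2,\ e\in\cE).
\end{equation}
These are functions of $S$, $A_1$, $y_S$ and $r^2,\dots,r^n$. For predictor $1$ we define
\[
b^1_e=1-\frac{A_1}{1+\gamma}.
\]

For each pair $(i,e)$, fix two tables $\omega^-_{i,e}$ and $\omega^+_{i,e}$ in which predictor $i$ has outcomes $e^-$ and $e^+$, respectively. They do not depend on any input, and are chosen as follows.
\begin{itemize}
\item Suppose $e$ joins $(s,k)$ and $(s+\gamma,k)$. Both tables use the same order, with $i$ in position $k$. Predictors ahead of $i$ have score $\min G$, and those behind have score $\max G$. Only the outcome of $i$ differs between the tables.
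\item Suppose $e$ joins $(s,k)$ and $(s,k+1)$. All scores equal $s$. The tables differ by exchanging $i$ with a partner in positions $k$ and $k+1$. The partner is predictor $1$ if $i\ge2$, and predictor $2$ if $i=1$.
\end{itemize}

\begin{definition}[The leaderboard]
Draw $S_0,S_1,S_2$ and compute the base table. With probability $1-\lambda$, publish it. Otherwise, draw $(i,e)$ uniformly from $[n]\times\cE$, and publish $\omega^-_{i,e}$ with probability $b^i_e$ and $\omega^+_{i,e}$ with probability $1-b^i_e$.
\end{definition}

The output is always a valid table. Relabeling the predictors uniformly at random at the start makes the leaderboard anonymous and preserves the guarantees below.

\subsection{Strict Truthfulness and Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a nontrivial down-set $D\subset\cO$ and a belief $p$, and let $y\sim p$.

\emph{Predictors $i\ge2$.} Condition on $(S_0,S,A_1)$. The law of this triple does not depend on $r^i$. Given the triple, $y_S\sim p_S$, and the split of $S$ is uniform and independent of $y_S$.

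Suppose a pair $(j,e)$ is drawn. If $j\notin\{1,i\}$, then $i$ has the same outcome in both tables. If $j=1$, the choice of table depends only on $A_1$. If $j=i$ and $e\notin\partial D$, the choice does not affect membership in $D$. So, up to a term independent of $r^i$, the conditional probability that $i$'s published outcome lies in $D$ is
\[
\frac{\lambda}{n|\cE|}\Big(K\Pr[X_i\in D]+\sum_{e\in\partial D}\E[b^i_e]\Big).
\]
By Lemma~\ref{lem:correct}, this is maximized exactly when $r^i_S=p_S$. Each index lies in $S$ with positive probability. The unconditional probability is therefore uniquely maximized at $r^i=p$.

\emph{Predictor $1$.} Condition on $(S_0,S)$. The report $r^1$ and the states $y_{S_0}$ affect the output only through $A_1$. Moreover, $A_1$ is independent of $y_S$ and of the remaining randomness. Let $V(a)$ be the probability that predictor $1$'s published outcome lies in $D$ when $A_1$ is set to $a$. The function $V$ does not depend on $r^1$.

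We show that $V$ is strictly decreasing on $G_0$. Raising $a$ by $\gamma$ has three effects.
\begin{itemize}
\item In the base table, $s_1$ increases and all other scores stay fixed. This cannot increase the probability of $D$.
\item For each $e\in\partial D$, the probability $b^1_e$ falls by $1/(N+1)$.
\item For $i\ge2$, the probability $b^i_e$ changes by at most $2/W$, by \eqref{eq:coins}. This matters to predictor $1$ only if $e$ is a rank edge in $\partial D$, since on a rank edge its two possible outcomes are $e^+$ and $e^-$.
\end{itemize}
Since $2n(N+1)\le4nT<W$, we obtain
\[
V(a)-V(a+\gamma)\ge\frac{\lambda|\partial D|}{n|\cE|}\Big(\frac1{N+1}-\frac{2n}{W}\Big)>0 .
\]
Summing over thresholds,
\[
\E[V(A_1)]=V(1+\gamma)+\sum_\tau\big(V(\tau)-V(\tau+\gamma)\big)\Pr[A_1\le\tau].
\]
By Theorem~\ref{thm:score}(b), this is maximized exactly when $r^1_{S_0}=p_{S_0}$. Averaging over $(S_0,S)$ shows that $r^1=p$ is the unique maximizer.

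\emph{Accuracy.} Now let $y\sim\theta$. Each of $S_0,S_1,S_2$ is a uniform $m$-element subset of $[T]$. By Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:score}(a), except with probability $W^{-5}\le\delta/2$, every $A_i$ and every $B_i-4\gamma$ is within $2\gamma$ of $F(r^i,\theta)$. In the base table, $s_1=A_1$, and $A_i\le s_i\le\max(A_i,B_i)+5\gamma$ for $i\ge2$. So every score is within $11\gamma\le\eps$ of its target. The base table is published with probability $1-\delta/2$, which completes the proof.
\end{proof}

\subsection{Computational Efficiency}

Two steps are not yet algorithmic. The tests of Lemma~\ref{lem:tests} optimize over all reports, and the corrections $f_e$ are exponentially large sums. Approximating either would lose perfect truthfulness. We count real arithmetic, coin flips of known bias, and evaluations of the metric and of the loss $\ell$ below as unit-cost operations.

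\begin{theorem}\label{thm:compute}
In Theorem~\ref{thm:main}, suppose that $F(J)=\E_J[\ell(v,y)]+F_0(J)$, where $\ell$ is a proper loss with values in $[0,1]$ and $F_0$ is a calibration measure. Either term may be zero. Then the leaderboard can be chosen so that it is sampled exactly in expected time $\mathrm{poly}(n,T,1/\delta)$.
\end{theorem}

\begin{proof}
We first replace the tests. Given $(r,y)$, draw independent $Z_t\sim\mathrm{Ber}(\ell(r_t,y_t))$ for $t\in[m]$. Let $\widehat Z$ be their average, and set $a_\tau(r,y)=\Pr[\widehat Z\le\tau]$. Under $y\sim p$, the $Z_t$ are independent Bernoulli variables, and each mean is minimized at $r_t=p_t$. This gives (T1).

For this metric, $H(p)=\E_{J_{p,p}}[\ell]$ and $H(p)\le\E[\widehat Z]\le F(r,p)$. So (T2) and (T3) follow from Hoeffding's inequality and Lemma~\ref{lem:basic}(a). The reference in Section~\ref{sec:score} is now the law of $X^*=\gamma\lceil\widehat Z/\gamma\rceil$. In both applications of Lemma~\ref{lem:correct}, the reference is thus the law of a random variable $X^*$.

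In the notation of that lemma's proof, multilinearity gives, for each tree edge $e$,
\[
f_e(r,y)=\sum_{t=1}^Mg_{Q_e,r}(r_{-t},y_t)-(M-1)\,g_{Q_e,r}(r).
\]
The value $g_{Q_e,r}(q)$ is the mean of $\ind{X^*\in Q_e}-\ind{X\in Q_e}$ on report $r$ and simulated states $y'\sim q$. So $M+1$ simulations yield an unbiased estimate $Y$ of $b_e$ with $|Y|\le L:=2+2KM$.

We turn $Y$ into an exact coin using the linear Bernoulli factory of \citet{Huber}. Given $c>1$, $\eta\in(0,1)$, and a coin of unknown bias $q$ with $cq\le1-\eta$, it produces a coin of bias $cq$ from $O(c/\eta)$ flips in expectation. One sample of $Y$ gives a coin of bias $(L-b_e)/(2L)$. Since $b_e\ge1/8$, we can double this bias with $O(L)$ flips. The complementary coin has bias $b_e/L$. Since $b_e\le5/8$, we can multiply that bias by $L$ with $O(L)$ flips. In total, $O(L^2)$ samples of $Y$ suffice in expectation.

Both values of $K$ are polynomial in $W$. Hence $\Score$ takes expected time $\mathrm{poly}(W)$ on every input. The same then holds for $X_i$ and $X_i^*$, and finally for the leaderboard.
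\end{proof}

\section{Characterization and Optimality}\label{sec:opt}

\subsection{Propriety Is Necessary and Sufficient}

\begin{theorem}\label{thm:char}
Let $F$ be an error metric that is uniformly continuous with respect to $d$. The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is proper.
\item[(b)] For all $n\ge1$ and $\eps,\delta\in(0,1/2)$, every sufficiently large $T$ admits a strictly truthful $(\eps,\delta)$-accurate leaderboard.
\item[(c)] For $n=2$ and all $\eps,\delta\in(0,1/2)$, every sufficiently large $T$ admits an $(\eps,\delta)$-accurate leaderboard in which truth-telling always maximizes the probability of first place.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). The function $F_L(J)=\inf_{J'}\{F(J')+L\,d(J,J')\}$ takes values in $[0,1]$ and is $L$-Lipschitz. By uniform continuity, it converges uniformly to $F$ as $L\to\infty$. Choose $L\ge1$ with $\|F-F_L\|_\infty\le\eps/(8C)$. Then $F_L/L$ is stable and has gap at most $\eps/(4CL)$. For large $T$, Theorem~\ref{thm:main} applies to it with accuracy $\eps/(2L)$. Multiplying the scores by $L$ proves (b). Clearly (b) implies (c).

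Suppose that (a) fails. Choose $r,p$ and $\eps$ with $F(p,p)>F(r,p)+2\eps$. Repeating both vectors changes neither value, so their length $T$ can be taken arbitrarily large. Consider any $(\eps,1/4)$-accurate leaderboard, and let $y\sim p$. If both predictors report $r$, one of them is first with probability at least $1/2$. If that predictor reports $p$ instead, accuracy places it second with probability at least $3/4$. So (c) fails.
\end{proof}

\subsection{A Lower Bound Without Incentives}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $F$ be $\distcal$, $\smooth$ or $\atbone$, and let $16\le n\le\exp(cT)$. For every randomized procedure that ranks $n$ reports given the states, there are reports and a ground truth $\theta$ such that, with probability at least $1/2$ under $y\sim\theta$, some predictor $j$ is placed ahead of some predictor $i$ with
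\[
F(r^j,\theta)\ge F(r^i,\theta)+c\sqrt{\ln n/T}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor T/4\rfloor$. For small $c$ we have $k\ge T/5$ and $n^2\exp(-k/648)<1$. By Hoeffding's inequality and a union bound, there are $z^1,\dots,z^n\in\{\pm1\}^k$ with $|\langle z^i,z^j\rangle|\le k/18$ for all $i\ne j$. Put $\alpha=\sqrt{\ln n/(32k)}<1/2$. Define ground truths $\theta^j$ and reports $r^i$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
Indices&$\theta^j$&$r^i$\\\hline
pair $t$, for $t\in[k]$&$(\frac12+\alpha z^j_t,\ \frac12-\alpha z^j_t)$&$(\frac12+\frac14z^i_t,\ \frac12-\frac14z^i_t)$\\
$k$ further indices&$1$&$3/4$\\
$k$ further indices&$0$&$1/4$\\
the remaining $T-4k$&$0$&$0$
\end{tabular}
\end{center}
The sum of $r^i_t-\theta^j_t$ over the indices with report $3/4$ is $-\alpha\langle z^i,z^j\rangle$. Over the indices with report $1/4$, it is $\alpha\langle z^i,z^j\rangle$. Hence
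\[
\atbone(r^i,\theta^j)=\alpha|\langle z^i,z^j\rangle|/T .
\]

\citet{HHW} prove that $\frac13\distcal\le\atbone\le3\,\distcal$ and $\frac23\smooth\le\atbone\le6\,\smooth$. So each of the three measures lies between $\beta\cdot\atbone$ and $9\beta\cdot\atbone$ for some $\beta\ge1/6$. For $i\ne j$, this gives
\[
F(r^j,\theta^j)-F(r^i,\theta^j)\ge\frac{\alpha k}{12T}\ge c\sqrt{\ln n/T}.
\]
To avoid the stated error under $\theta^j$, the procedure must put $j$ last, and so must identify $j$.

Let $j$ be uniform. The law of $y$ under $\theta^j$ has KL divergence at most $2k\cdot4\alpha^2=\frac14\ln n$ from the law obtained by setting $\alpha=0$. By Fano's inequality, $j$ is identified with probability at most $\frac14+\frac{\ln2}{\ln n}\le\frac12$.
\end{proof}

\appendix
\section{Stable Metrics and Standard Concentration Bounds}\label{app}

A loss $\ell$ is proper if $\E_{y\sim\mathrm{Ber}(p)}[\ell(v,y)]$ is minimized at $v=p$ for every $p$. For an interval $I$, let $\Delta_I=\E_J[(v-y)\ind{v\in I}]$. With $q$ uniform in $[0,1]$,
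\[
\atb(J)=\E_q\big[\Delta_{[0,q)}^2+\Delta_{[q,1]}^2\big],\qquad
\atbone(J)=\E_q\big[|\Delta_{[0,q)}|+|\Delta_{[q,1]}|\big].
\]
Binned ECE is $\sum_I|\Delta_I|$ over a fixed partition into intervals. The measure $\smooth(J)$ is the supremum of $\E_J[(v-y)w(v)]$ over $1$-Lipschitz $w:[0,1]\to[-1,1]$. The measure $\distcal(J)$ is the infimum of $\E|u-v|$ over triples $(u,v,y)$ in which $(v,y)\sim J$ and $(u,y)$ is calibrated.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The calibration measures are proper because $J_{p,p}$ is calibrated. Expected proper losses are proper term by term.

For stability, summation by parts gives
\begin{equation}\label{eq:bv}
|\E_J[g]-\E_{J'}[g]|\le d(J,J')\sum_{b\in\{0,1\}}\big(\|g(\cdot,b)\|_\infty+\mathrm{TV}(g(\cdot,b))\big),
\end{equation}
where $\mathrm{TV}$ is total variation on $[0,1]$. The sum is $O(1)$ for $g=(v-y)\ind{v\in I}$ and for $g=(v-y)w(v)$. It is also $O(1)$ for a proper loss with values in $[0,1]$, since such a loss is monotone in $v$ for each $y$. As $|\Delta_I|\le1$, this handles every case except $\distcal$.

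For $\distcal$, take any coupling of $(v,y)\sim J$ and $(v',y')\sim J'$. Extend it by any $u$ for which $(u,y)$ is calibrated, and let $u'=\E[y'\mid u]$. Then $(u',y')$ is calibrated and $\E|u'-u|\le\E|y'-y|$. Therefore
\[
\distcal(J')\le\distcal(J)+\E\big[|v-v'|+|y-y'|\big].
\]
By Kantorovich--Rubinstein duality and \eqref{eq:bv}, the infimum of the last term over couplings is $O(d(J,J'))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We have $d(J_{r',p},J_{r',r})\le\|r-p\|_1/M\le3/M$ for every $r'$. Hence
\[
F(r,p)-3/M\le F(r,r)\le F(r',r)+\kappa(F)\le F(r',p)+\kappa(F)+3/M .
\]
Take the infimum over $r'$.

(b) The distance $d(J_{r_S,p_S},J_{r,p})$ is the maximum of at most $2M$ deviations of a sample mean from its expectation. Each mean averages $k$ numbers in $[0,1]$, drawn without replacement. By the inequality of \citet{Hoeffding}, which also covers sampling without replacement, each deviation exceeds $u/2$ with probability at most $2e^{-ku^2/2}$. Given $S$, the same argument with independent summands applies to $d(J_{r_S,y_S},J_{r_S,p_S})$. A union bound and the stability of $F$ complete the proof.
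\end{proof}

\end{document}
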